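# The Sample Complexity of the Variance Estimate in Mean-Variance TD Learning: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We determine how many samples the mean-variance TD critic needs to estimate the variance of the return to a fixed relative accuracy. With effective horizon $H$, the answer is of order $H\log H$, $H^{3/2}$ or $H^2$, according to how the feature kernels of its two components compare. We find the leading constant in each case.
   *Context:* Earlier finite-sample bounds with linear features control the parameter vector rather than the variance. Sensitivity to unequal step sizes was observed experimentally by Sherstan et al. (2018).

2. Our upper and lower bounds match for every step size $\beta\le1/5$, so they also determine what tuning can achieve.
   *Context:* The lower bounds concern this algorithm, for a fixed chain and i.i.d. transitions.

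3. The critic needs no regularization, projection or spectral information.
   *Context:* Sangadi et al. (2024) obtain a universal step size only with regularization.

## Abstract

Variance-sensitive actor-critic methods run two temporal difference (TD) learners, one for the mean of the discounted return and one for its second moment. They estimate the variance by subtraction. For an irreducible chain with effective horizon $H=1/(1-\gamma)$, this subtracts two numbers of order $H^2$ to obtain one of order $H$. We ask when the errors of the two learners cancel. For tail-averaged TD with linear function approximation, we give a two-sided finite-sample formula for the error of the variance estimate. With a fixed step size, the sample complexity is $\Theta(H\log H)$ if the two feature kernels are equal, $\Theta(H^{3/2})$ if they differ by a nonzero constant, and $\Theta(H^2)$ otherwise. In particular, giving the second-moment learner one extra feature costs a factor $H/\log H$. Tuning the step size does not remove the gap. With identical features and a fixed step-size ratio other than one, the best achievable order is $H^{5/3}$.

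## 1 Introduction

In risk-sensitive reinforcement learning, a policy is often judged by the mean $V$ and the variance $\Lambda$ of its return. The second moment $U$ satisfies a Bellman equation that is linear in $(V,U)$ (Sobel, 1982). The usual critic therefore learns $V$ and $U$ by TD and reports $U-V^2$ (Tamar et al., 2013; Prashanth and Ghavamzadeh, 2016). Sangadi et al. (2024) study this critic with two feature maps, a constant step size and tail averaging, and bound the error of its parameter vector.

The actor, however, uses the variance, which is much smaller than the parameters. Suppose the chain is irreducible and its average reward is nonzero. Then $U$ and $V^2$ have order $H^2$, while $V$ and $\Lambda$, the two terms of the mean-variance objective, have order $H$. An accurate estimate of $\Lambda$ requires either very accurate moments or errors that cancel. We ask: *how must the two feature maps be related for the errors to cancel, and how many samples are lost when they do not?*

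**Main Contributions.** The answer depends on the kernels $K_v(s,s')=\phi_v(s)^\top\phi_v(s')$ and $K_u(s,s')=\phi_u(s)^\top\phi_u(s')$. It is not determined by the functions that the features can represent. Theorem 3.2 identifies the error of the variance estimate with the combination of two explicit terms, up to a smaller remainder. Theorem 4.2 and Corollary 4.3 derive the sample complexities in Table 1.

**Table 1.** Order of the number of samples needed for a fixed relative accuracy in the variance. Every entry is both an upper and a lower bound. The numbers $\kappa_v,\kappa_u$ are defined in Section 2. The last column assumes that both feature maps represent the relative value function.

| Kernels | Example | Fixed step size | Best step size |
|---|---|---|---|
| $K_u=K_v$ | same features and step size | $H\log H$ | $H\log H$ |
| $K_u-K_v$ a nonzero constant | intercept feature rescaled | $H^{3/2}$ | $H^{3/2}$ |
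| otherwise, $\kappa_u=\kappa_v$ | one extra feature for $U$ | $H^2$ | $H^{3/2}\sqrt{\log H}$ |
| otherwise, $\kappa_u\ne\kappa_v$ | same features, unequal step sizes | $H^2$ | $H^{5/3}$ |

It is natural to give $U$ richer features than $V$. For instance, Tamar et al. (2013) use polynomials of degrees two and one in an example. At long horizons this choice is costly. Once the shared features represent the constants and the relative value function, enrichment can change the limiting variance estimate only by a relative amount $O(1/H)$. It nevertheless multiplies the sample complexity by $H/\log H$.

**Related Work.**

*Variance critics.* The closest work is that of Sherstan et al. (2018). In tabular experiments, they found that the second-moment method deteriorates when its two step sizes differ, and they expected larger returns to make this worse. We prove such an effect, determine its size, and find the corresponding condition under function approximation.

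Peng (2026) shows that $\tilde O(H^5/\varepsilon^2)$ transitions suffice for tabular TD to reach absolute variance error $\varepsilon\le1$, suppressing coverage and hitting-time terms. That result allows Markovian data, and its leading term does not depend on mixing. For a fixed chain with i.i.d. transitions and equal kernels, Theorem 3.2 gives $O(H^3/\varepsilon^2)$ at the same absolute accuracy in root mean square. Agrawal et al. (2024) estimate the asymptotic variance of a chain by a different recursion. We know of no earlier sharp analysis of the subtraction $U-V^2$.

*Constant step sizes and long horizons.* Universal step sizes for ordinary TD are due to Lakshminarayanan and Szepesvári (2018), and Kobeissi and Berthier (2026) found the sharp range. Lemma B.1 is a fourth-moment version of the computation behind those results. We use the telescoping argument of Polyak and Juditsky (1992). Mou et al. (2020) showed that a constant step size adds a term to the covariance of averaged iterates. This is the noise that fails to cancel in the last two rows of Table 1 when the features are adequate. Separating the constant direction from the average-reward dynamics goes back to Tsitsiklis and Van Roy (2002); see also Liu and Olshevsky (2021) and Naik et al. (2024).

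## 2 Problem formulation

Fix a finite MDP and a stationary policy. Let $P$ be the induced transition matrix. Let $V(s)$, $U(s)$ and $\Lambda(s)=U(s)-V(s)^2$ be the mean, second moment and variance of the $\gamma$-discounted return from $s$. Fix a state $s_*$ of interest, and put
$$\eta=1-\gamma,\qquad \eta_2=1-\gamma^2,\qquad H=1/\eta .$$
We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The index $i$ ranges over $\{v,u\}$.

**Assumption 1.** $P$ is irreducible, with stationary distribution $\chi$, and rewards lie in $[-1,1]$. The samples $Z_t=(s_t,r_t,s'_t)$ are i.i.d. Each is obtained by drawing $s_t\sim\chi$ and following the policy for one step.

**Assumption 2.** Each feature map $\phi_i$ has linearly independent coordinates, and $|\phi_i(s)|\le1$ for all $s$.

**Assumption 3.** There are vectors $e_i$ with $e_i^\top\phi_i(s)=1$ for all $s$.

The first two assumptions are those of Sangadi et al. (2024), after normalization. The third says that both feature spans contain the constants. Define
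$$K_i(s,s')=\phi_i(s)^\top\phi_i(s'),\qquad \kappa_i=|e_i|^{-2}\in(0,1],\qquad \kappa=\min(\kappa_v,\kappa_u).$$
With step size $\beta$, learner $i$ moves in the constant direction with effective step size $\beta\kappa_i$. Multiplying $\phi_i$ by $\sqrt c$ is equivalent to multiplying its step size by $c$, so unequal step sizes are included in the model.

We write $(s,r,s')$ for a generic sample, and $\phi_{i,t}=\phi_i(s_t)$, $\phi'_{i,t}=\phi_i(s'_t)$. In general, a prime on a function of the state denotes evaluation at $s'$.

Let $\rho=\mathbb E r$ be the average reward. The relative value function $h$ is defined by $\mathbb E[r-\rho+h'-h\mid s]=0$ and $\mathbb Eh=0$. Put $\sigma^2=\mathbb E(r-\rho+h'-h)^2$.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and **do not depend on $\gamma$, $\beta$ or any time index**. In Section 3 they depend only on $P$ and the features. In the sample complexity statements they may also depend on the rewards and the target accuracy.

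## 3 Mean-variance TD-critic

**Basic algorithm.** Starting from $v_0=0$ and $u_0=0$, the critic performs the updates
$$
\begin{aligned}
v_{t+1}&=v_t+\beta\delta^v_t\phi_{v,t}, &\delta^v_t&=r_t+v_t^\top(\gamma\phi'_{v,t}-\phi_{v,t}),\\
u_{t+1}&=u_t+\beta\delta^u_t\phi_{u,t}, &\delta^u_t&=r_t^2+2\gamma r_tv_t^\top\phi'_{v,t}+u_t^\top(\gamma^2\phi'_{u,t}-\phi_{u,t}).
\end{aligned}\tag{1}
$$
The mean increment of $w_t=(v_t,u_t)$ is $-\beta M(w_t-\bar w)$. Here $\bar w=(\bar v,\bar u)$ is the projected fixed point, and
$$M=\mathbb E\begin{pmatrix}\phi_v(\phi_v-\gamma\phi_v')^\top&0\\-2\gamma r\,\phi_u\phi_v'^\top&\phi_u(\phi_u-\gamma^2\phi_u')^\top\end{pmatrix}.$$
For any sequence, let $\langle z\rangle=N^{-1}\sum_{t=k}^{k+N-1}z_t$ be its tail average. The variance estimate and its limit are
$$\hat\Lambda=\langle u\rangle^\top\phi_u(s_*)-\big(\langle v\rangle^\top\phi_v(s_*)\big)^2,\qquad \bar\Lambda=\bar u^\top\phi_u(s_*)-\big(\bar v^\top\phi_v(s_*)\big)^2 .$$
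We study the normalized error
$$\operatorname{err}(k,N)=\eta_2\,\|\hat\Lambda-\bar\Lambda\|_2 .$$
Proposition 3.3 below explains this normalization.

**A universal step size.** The off-diagonal block of $M$ places no restriction on $\beta$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, $\gamma\in(0,1)$ and $0<\beta\le1/5$. Then $\|v_t\|_4\le CH$ and $\|u_t\|_4\le CH^2$ for all $t$. Moreover, with a constant $C_\gamma$ that may also depend on $\gamma$,*
$$\mathbb E|\langle w\rangle-\bar w|^2\le C_\gamma\Big(\frac1N+\frac1{\beta^2N^2}\Big).$$

Multiplying the rewards by $c$ multiplies $v_t$ by $c$ and $u_t$ by $c^2$. The same step sizes therefore work at every reward scale.

**Remark 1.** The unregularized bounds of Sangadi et al. (2024) require $\beta$ to be at most a positive multiple of $\mu=\lambda_{\min}((M+M^\top)/2)$. For $w=(e_v,\pm e_u)$ we have $w^\top Mw=\eta+\eta_2\mp2\gamma\rho$. So under Assumption 3, $\mu<0$ whenever $\rho\ne0$ and $\gamma$ is close to one. Those bounds do not apply in the regime studied here.

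**Error of the variance estimate.** Let $\psi_i=\phi_i-\kappa_ie_i$ be the projection of $\phi_i$ onto $e_i^\perp$, and let $d_{i,t}=\psi'_{i,t}-\psi_{i,t}$. Consider two undiscounted TD learners. Both use the centered reward and the same samples, extended to $t\in\mathbb Z$:
$$z^i_{t+1}=z^i_t+\beta\nu^i_t\psi_{i,t},\qquad \nu^i_t=r_t-\rho+(z^i_t)^\top d_{i,t}.\tag{2}$$
We take their stationary solutions, which are constructed in Appendix C, and define
$$D_\beta=\|\nu^u_t-\nu^v_t\|_2,\qquad \sigma_\beta=\|\nu^v_t\|_2,\qquad \Gamma=\frac{8(\kappa_v-\kappa_u)^2}{\kappa_v\kappa_u(\kappa_v+2\kappa_u)} .$$
None of these numbers depends on $\gamma$. Finally, let $L=H/\beta$, and define the burn-in time
$$k_0=\frac{L\log H}{2\kappa}\ \text{ if }\kappa_u=\kappa_v,\qquad k_0=\frac{L\log H}{\kappa}\ \text{ otherwise}.$$

**Theorem 3.2.** *Suppose Assumptions 1–3 hold, $\gamma\in[1/2,1)$ and $0<\beta\le1/5$. For all $k\ge k_0$ and $N\ge L$,*
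$$\big|\operatorname{err}(k,N)-\mathcal E(N)\big|\le C\sqrt{\frac LN}\,\big(1+\mathcal E(N)\big),$$
*where*
$$\mathcal E(N)^2=\frac{4\rho^2D_\beta^2H^2}{N}+\frac{\Gamma\rho^2\sigma_\beta^2H^3}{\beta N^2}.\tag{3}$$

The first term of (3) arises when the two learners produce different TD noise. The second arises when they move at different speeds in the constant direction.

**Approximation error.** Theorem 3.2 needs no realizability assumption. The next result relates $\bar\Lambda$ to the true variance.

**Proposition 3.3.** *Suppose Assumptions 1–3 hold and $h$ lies in both feature spans. Then $\bar\Lambda$ and $\Lambda(s_*)$ both equal $\sigma^2/\eta_2+O(1)$.*

In this case, if $\sigma>0$, then $\operatorname{err}/\sigma^2$ is asymptotically the relative root mean squared error of $\hat\Lambda$ as an estimate of the true variance. The features need not represent $h^2$.

## 4 Sample complexity

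We average over the second half of the run and define
$$T(\varepsilon)=\min\{2k_1:\ \operatorname{err}(k,k)\le\varepsilon\ \text{ for all }k\ge k_1\}.$$
Let $z^i_*\in e_i^\perp$ be the fixed point of the mean dynamics of (2). Let $\nu^i_*=r-\rho+(z^i_*)^\top d_i$ be its TD error, so that $\mathbb E[\nu^i_*\psi_i]=0$. Put $D_0=\|\nu_*^u-\nu_*^v\|_2$.

If $h$ lies in span $i$, then $\nu^i_*=r-\rho+h'-h$. We have $D_0=0$ when $h$ lies in both spans, and also when the spans coincide.

Lower bounds require some noise.

**Assumption 4.** $\rho\ne0$, and $\mathbb E[(\nu^v_*)^2\mid s]>0$ for every state $s$.

**Lemma 4.1.** *Suppose Assumptions 1–4 hold and $0<\beta\le1/5$. Then $c\le\sigma_\beta\le C$. If $K_u-K_v$ is constant, then $D_\beta=D_0=0$. Otherwise,*
$$c\,(D_0+\sqrt\beta)\le D_\beta\le C\,(D_0+\sqrt\beta).$$

**Main results.**

**Theorem 4.2.** *Suppose Assumptions 1–4 hold, and fix $\varepsilon>0$. For all $\gamma$ sufficiently close to one, uniformly over $0<\beta\le1/5$,*
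$$T(\varepsilon)=\Theta\Big(\frac{H\log H}{\beta}+|\kappa_u-\kappa_v|\frac{H^{3/2}}{\sqrt\beta}+D_\beta^2H^2\Big).\tag{4}$$
*For fixed $\beta$, as $\gamma\to1$,*
$$
T(\varepsilon)\sim
\begin{cases}
\dfrac{1}{\beta\kappa}\,H\log H, & \text{if }K_u=K_v,\\[2ex]
\dfrac{2|\rho|\sigma_\beta}{\varepsilon}\sqrt{\dfrac\Gamma\beta}\;H^{3/2}, & \text{if }K_u-K_v\text{ is a nonzero constant},\\[2ex]
\dfrac{8\rho^2D_\beta^2}{\varepsilon^2}\,H^2, & \text{otherwise.}
\end{cases}
$$
*In each case the leading constant is positive. If $h$ lies in both spans, the same statements hold with the error measured from $\Lambda(s_*)$.*

The columns of $K_i$ span the same space as the features $\phi_i$, and both spaces contain the constants. Hence different feature spans always fall in the third case.

**Corollary 4.3.** *Under the same assumptions, if $D_0=0$, then $\inf_{0<\beta\le1/5}T(\varepsilon)$ has the order given in the last column of Table 1. If $D_0>0$, it has order $H^2$.*

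**Regularization.** Sangadi et al. (2024) also consider replacing $M$ by $M+\zeta I$, with $\zeta=N^{-1/2}$. Let $\bar\Lambda_\zeta$ be the variance estimate at the regularized fixed point.

**Proposition 4.4.** *Under Assumptions 1–3, for $0\le\zeta\le\eta$,*
$$\eta_2|\bar\Lambda_\zeta-\bar\Lambda|\ge c\rho^2\,|2\kappa_u-\kappa_v|\,\zeta H^2-C .$$

Suppose $\rho\neq0$ and $\kappa_v\ne2\kappa_u$, which includes the case of equal kernels. With $\zeta=N^{-1/2}$, the normalized bias of the regularized fixed point then diverges throughout the range $H^2\le N=o(H^4)$.

**Remark 2 (centering).** Both terms of (3) carry the factor $\rho^2$, so reward centering (Naik et al., 2024) removes the cost of mismatch. To see this, suppose $h$ lies in both spans. Let $\hat\rho$ be the mean of $k$ preliminary rewards. Run (1) with rewards $(r-\hat\rho)/2$ and $N=k\ge\max(k_0,L)$, and multiply the estimate by four.

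Apply Theorem 3.2 and Proposition 3.3 conditionally on $\hat\rho$. Since $\|\hat\rho-\rho\|_2\le k^{-1/2}$, we have $\|\mathcal E(k)\|_2\le CL/k$. The normalized error from $\Lambda(s_*)$ is therefore at most $C(\sqrt{L/k}+\eta)$. For fixed $\beta$ and $\varepsilon$, $O(H\log H)$ samples then suffice for any pair of kernels.

**Remark 3 (a single trajectory).** With Markovian data, constant step-size TD is biased (Huo et al., 2022), and mismatch can then do permanent harm. Appendix F gives a two-state tabular example. Its true variance is of order $H$, but with unequal step sizes the estimate converges to a value of order $H^2$, which can be negative.

## 5 Concluding remarks

The accuracy of the mean-variance critic at long horizons depends on whether its two learners make the same errors. Equal kernels give a sample complexity of order $H\log H$. Any fixed mismatch costs a power of $H$, even after tuning the step size. One should therefore either share both the features and the step size, or center the rewards.

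Our constants depend on the chain and the features, and our lower bounds concern algorithm (1) rather than all estimators. A full classification for Markovian data remains open.

---

# Supplementary Materials

## A Outline of the analysis

Each learner has one slow coordinate, its intercept, which relaxes in about $L$ steps. The other coordinates relax in about $1/\beta$ steps. After the burn-in, we show that $\delta^v_t\approx\nu^v_t$ and $\delta^u_t\approx2\rho H\nu^u_t$. To leading order, the second-moment learner is thus another value learner, multiplied by $2\rho H$.

The normalized variance error is approximately minus the average conditional mean of $\delta^u_t-2\rho H\delta^v_t$. We write this as a martingale average plus a telescoping sum. The martingale gives the first term of (3), and the two endpoints of the sum give the second.

**Notation.** $\mathbb E_t$ denotes conditional expectation given $(Z_j)_{j<t}$. For $p\in\{2,4\}$, $O_p(B)$ denotes a random variable whose $L^p$ norm is at most $CB$. For martingale differences $\xi_j$, we use Burkholder's inequality in the form
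$$\Big\|\sum_j\xi_j\Big\|_4\le C\Big(\sum_j\|\xi_j\|_4^2\Big)^{1/2}.$$
For a function $f$ on the states, put $\|f\|_{\rm Dir}^2=\mathbb E(f'-f)^2$. By irreducibility, this vanishes only on constants.

## B Proof of Theorem 3.1

**Lemma B.1.** *Let $\phi$ map states into the unit ball of a Euclidean space, and let $\tilde\gamma\in[0,1]$ and $\beta\le1/5$. For a vector $x$ and $f=x^\top\phi$, put $Q(x)=2\mathbb E[f(f-\tilde\gamma f')]$. Suppose $Q(x)\ge\omega|x|^2$ for all $x$. Let $G_t=I-\beta\phi_t(\phi_t-\tilde\gamma\phi'_t)^\top$. Then every random vector $z$ independent of $Z_t$ satisfies*
$$\|G_tz\|_4\le(1-\beta\omega/10)\|z\|_4 .$$

*Proof.* Fix $x$ and put $\Delta=f-\tilde\gamma f'$. Since $s$ and $s'$ have the same law,
$$Q(x)=\mathbb E\Delta^2+(1-\tilde\gamma^2)\mathbb Ef^2\ge\mathbb E\Delta^2 .$$
We have $|G_tx|^2=|x|^2+X$, where $X=-2\beta f\Delta+\beta^2\Delta^2|\phi|^2$. Thus $\mathbb EX\le-\beta(1-\beta)Q(x)$ and $|X|\le2\beta(1+\beta)|x||\Delta|$. It follows that
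$$\mathbb E|G_tx|^4\le|x|^4-\beta\big[2(1-\beta)-4\beta(1+\beta)^2\big]|x|^2Q(x)\le\big(1-\tfrac25\beta\omega\big)|x|^4 .$$
Condition on $z$ and take fourth roots. ∎

Consequently, an adapted recursion $z_{t+1}=G_tz_t+\beta R_t\phi_t$ satisfies
$$\|z_{t+1}\|_4\le(1-\beta\omega/10)\|z_t\|_4+\beta\|R_t\|_4.\tag{5}$$
The input $R_t$ may depend on $Z_t$.

By Cauchy–Schwarz, $Q(x)\ge2(1-\tilde\gamma)\mathbb Ef^2$. So the lemma applies with $\omega=c\eta$ to both $(\phi_v,\gamma)$ and $(\phi_u,\gamma^2)$. The same inequality shows that the diagonal blocks of $M$ have inverses of norm at most $CH$. In particular, $M$ is invertible.

Apply (5) to $v_t$ with input $r_t$ to get $\|v_t\|_4\le CH$. Then apply it to $u_t$ with input $r_t^2+2\gamma r_tv_t^\top\phi'_{v,t}$ to get $\|u_t\|_4\le CH^2$.

Write $w_{t+1}-w_t=-\beta M(w_t-\bar w)+\beta\xi_t$. The $\xi_t$ are martingale differences with $\|\xi_t\|_4\le CH^2$. Averaging gives
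$$M(\langle w\rangle-\bar w)=\langle\xi\rangle-\frac{w_{k+N}-w_k}{\beta N},\tag{6}$$
which proves the last claim. ∎

## C Proof of Theorem 3.2

**Step 1: Slow and fast coordinates.** Write $v_t=a_te_v+x_t$ and $u_t=b_te_u+y_t$, with $x_t\perp e_v$ and $y_t\perp e_u$. Then $v_t^\top\phi_v=a_t+x_t^\top\psi_v$, and similarly for $u_t$. The updates become
$$a_{t+1}=a_t+\beta\kappa_v\delta^v_t,\quad x_{t+1}=x_t+\beta\delta^v_t\psi_{v,t},\quad b_{t+1}=b_t+\beta\kappa_u\delta^u_t,\quad y_{t+1}=y_t+\beta\delta^u_t\psi_{u,t},$$
where
$$
\begin{aligned}
\delta^v_t&=x_t^\top d_{v,t}+\big[r_t-\eta v_t^\top\phi'_{v,t}\big],\\
\delta^u_t&=y_t^\top d_{u,t}+\big[r_t^2+2\gamma r_tv_t^\top\phi'_{v,t}-\eta_2u_t^\top\phi'_{u,t}\big].
\end{aligned}\tag{7}
$$

If $0\ne x\perp e_i$, then $x^\top\psi_i=x^\top\phi_i$ is nonconstant, by linear independence. Hence $\|x^\top\psi_i\|^2_{\rm Dir}\ge\omega|x|^2$ on $e_i^\perp$, for some $\omega>0$ independent of $\gamma$. Lemma B.1 therefore applies on $e_i^\perp$, with $\tilde\gamma=1$, to
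$$G^i_t=I+\beta\psi_{i,t}d_{i,t}^\top .$$
The matrix $A_i=-\mathbb E[\psi_id_i^\top]$ satisfies $x^\top A_ix\ge\omega|x|^2/2$ on this space.

Treat the brackets in (7) as inputs. By Theorem 3.1 they are $O_4(1)$ and $O_4(H)$, respectively. So (5) gives
$$\|x_t\|_4+\|\delta^v_t\|_4\le C,\qquad \|y_t\|_4+\|\delta^u_t\|_4\le CH.\tag{8}$$
The same contraction shows that
$$z^i_t=\beta\sum_{j<t}G^i_{t-1}\cdots G^i_{j+1}(r_j-\rho)\psi_{i,j}$$
converges in $L^4$ and has norm at most $C$. This is the stationary solution of (2). Since $\mathbb Ed_i=0$, we have $\mathbb E_t\nu^i_t=0$. Also $\|\nu^i_t\|_4\le C$.

**Step 2: The slow coordinates.** Put
$$\tilde a_t=a_t-\rho H,\qquad \tilde b_t=b_t-\rho^2H^2,\qquad n^i_t=\delta^i_t-\mathbb E_t\delta^i_t .$$
Use (7), (8) and the identity $2\gamma H-\eta_2H^2=-1$ to obtain
$$\mathbb E_t\delta^v_t=-\eta\tilde a_t+O_4(\eta),\qquad \mathbb E_t\delta^u_t=2\gamma\rho\tilde a_t-\eta_2\tilde b_t+O_4(1).\tag{9}$$
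Define
$$\lambda_v=1-\frac{\kappa_v}L,\qquad \lambda_u=1-\frac{(1+\gamma)\kappa_u}L,\qquad \lambda=1-\frac\kappa L,\qquad \ell_t=\lambda^t+\sqrt\eta .$$
Then $\lambda_v\le\lambda$ and $\lambda-\lambda_u\ge\kappa_u/(2L)$. Summing geometric series gives
$$\sum_{j=0}^{t-1}\lambda_u^{t-1-j}\lambda^j\le CL\lambda^t,\qquad \sum_{j=0}^{t-1}\big(\lambda_u^{t-1-j}\ell_j\big)^p\le CL\ell_t^p\quad(p=1,2).\tag{10}$$
Unrolling the recursion for $a_t$ gives
$$\tilde a_t=-\rho H\lambda_v^t+\beta\kappa_v\sum_{j=0}^{t-1}\lambda_v^{t-1-j}n^v_j+O_4(1).\tag{11}$$
The martingale term is $O_4(\beta\sqrt L)$, and $\beta\sqrt L\le\sqrt H$. Similarly,
$$\tilde b_{t+1}=\lambda_u\tilde b_t+\beta\kappa_u\big(2\gamma\rho\tilde a_t+n^u_t+O_4(1)\big),$$
and the martingale term in its solution is $O_4(H^{3/2})$. Using (10), we conclude that
$$\|\tilde a_t\|_4\le CH\ell_t,\qquad \|\tilde b_t\|_4\le CH^2\ell_t.\tag{12}$$
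For $t\ge k_0$ we have $\ell_t\le2\sqrt\eta$.

**Step 3: Comparison with the undiscounted learners.** By (7), (8) and (12),
$$
\begin{aligned}
\delta^v_t-\nu^v_t&=(x_t-z^v_t)^\top d_{v,t}+O_4(\ell_t),\\
\delta^u_t-2\rho H\nu^u_t&=(y_t-2\rho Hz^u_t)^\top d_{u,t}+O_4(H\ell_t).
\end{aligned}
$$
The second line uses the cancellation
$$2\gamma r\rho H-\eta_2\rho^2H^2-2\rho H(r-\rho)=\rho^2-2r\rho .$$
So $x_t-z^v_t$ and $\eta(y_t-2\rho Hz^u_t)$ obey (5), with inputs $O_4(\ell_t)$ and initial values $O_4(1)$.

If $\kappa\eta\le\omega/20$, then $\lambda-(1-\beta\omega/10)\ge\beta\omega/20$. Unrolling (5) shows that both sequences are $O_4(\ell_t)$. If $\kappa\eta>\omega/20$, then $\ell_t\ge c$, and the same conclusion follows from (8). Subtracting conditional means now gives
$$n^v_t-\nu^v_t=O_4(\ell_t),\qquad n^u_t-2\rho H\nu^u_t=O_4(H\ell_t).\tag{13}$$
Set $n_t=n^u_t-2\rho Hn^v_t$. Then
$$n_t=2\rho H(\nu^u_t-\nu^v_t)+\tilde n_t,\qquad \mathbb E_t\tilde n_t=0,\qquad \|\tilde n_t\|_4\le CH\ell_t.\tag{14}$$

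**Step 4: Tail averaging.** Let $\alpha=\sqrt{L/N}\le1$. Then $N^{-1/2}\le\sqrt\eta\,\alpha$ and $1/(\beta N)=\eta\alpha^2$. Put $p=\langle v\rangle-\bar v$ and $q=\langle u\rangle-\bar u$. Let $p_\perp$ and $q_\perp$ be their projections onto $e_v^\perp$ and $e_u^\perp$.

By (8), the two blocks of $\xi_t$ in (6) are $O_4(1)$ and $O_4(H)$. By (8) and (12), the two blocks of $w_{k+N}-w_k$ are $O_4(H^{1/2})$ and $O_4(H^{3/2})$. Solving the triangular system (6) gives
$$p=O_4(H^{1/2}\alpha),\qquad q=O_4(H^{3/2}\alpha).$$
Next project (6) onto $e_v^\perp$ and $e_u^\perp$. The left sides become
$$A_vp_\perp+O(\eta|p|)\qquad\text{and}\qquad A_uq_\perp+O(\eta|q|+|p|).$$
The endpoint terms on the right involve only $x_t$ and $y_t$. Hence
$$p_\perp=O_4(H^{-1/2}\alpha),\qquad q_\perp=O_4(H^{1/2}\alpha).$$

Put $p_\chi=p^\top\mathbb E\phi_v$ and $q_\chi=q^\top\mathbb E\phi_u$. At every state, $p^\top\phi_v=p_\chi+O(|p_\perp|)$, and similarly for $q$. Since $\bar v=\langle v\rangle-p$, we also have $\bar v^\top\phi_v(s_*)=\rho H+O(\sqrt H)$. Substitute these estimates into the identity
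$$\hat\Lambda-\bar\Lambda=q^\top\phi_u(s_*)-2\big(\bar v^\top\phi_v(s_*)\big)\,p^\top\phi_v(s_*)-\big(p^\top\phi_v(s_*)\big)^2 .$$
The result is
$$\eta_2(\hat\Lambda-\bar\Lambda)=\eta_2q_\chi-2(1+\gamma)\rho\,p_\chi+O_2(\alpha).$$

The conditional mean TD errors are affine in $w_t$. By Assumption 3 they vanish at $\bar w$. Therefore
$$\langle\mathbb E_t\delta^v_t\rangle=-\eta p_\chi,\qquad \langle\mathbb E_t\delta^u_t\rangle=2\gamma\rho\,p_\chi-\eta_2q_\chi+O(|p_\perp|).$$
Comparing the last two displays gives
$$\eta_2(\hat\Lambda-\bar\Lambda)=-\big\langle\mathbb E_t[\delta^u_t-2\rho H\delta^v_t]\big\rangle+O_2(\alpha).$$
The sequence $\delta^u_t-2\rho H\delta^v_t$ consists of the increments of
$$W_t=\frac{\tilde b_t}{\beta\kappa_u}-\frac{2\rho H\tilde a_t}{\beta\kappa_v}.$$
Also $\langle\tilde n\rangle=O_2(\sqrt{H/N})=O_2(\alpha)$. Using (14), we obtain
$$\eta_2(\hat\Lambda-\bar\Lambda)=2\rho H\langle\nu^u-\nu^v\rangle-\frac{W_{k+N}-W_k}N+O_2(\alpha).\tag{15}$$

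**Step 5: The endpoint terms.** Express $\tilde b_t$ in (9) through $W_t$ and $\tilde a_t$. This gives
$$W_{t+1}=\lambda_uW_t+\theta\tilde a_t+n_t+O_4(1),\qquad \theta=2(1+\gamma)\rho\,(1-\kappa_u/\kappa_v).$$
We unroll this recursion up to a time $t\ge k_0$ and bound each contribution.

- We have $|W_0|\le CHL$ and $\lambda_u^t\le H^{-(1+\gamma)/2}\le2\eta$. So the initial value contributes $O(L)$.
- The $O_4(1)$ terms contribute $O_2(L)$.
- By (10) and (14), the terms $\tilde n_j$ contribute $O_2(\sqrt{HL})=O_2(L)$.
- The terms $2\rho H(\nu^u_j-\nu^v_j)$ contribute $O_2(|\rho|HD_\beta\sqrt L)$.

It remains to treat $\theta\tilde a_j$ when $\theta\ne0$. In that case $\lambda^t\le\eta$, by the definition of $k_0$. Insert (11). By (10), its first and last terms contribute $O_2(L)$. Its martingale term contributes $\theta\sum_{j=0}^{t-1}g_{t-1-j}n^v_j$, where
$$g_m=\beta\kappa_v\sum_{l=0}^{m-1}\lambda_u^l\lambda_v^{m-1-l},\qquad 0\le g_m\le CH\lambda^m .$$
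Define the stationary sequence $Y_t=\sum_{m\ge0}g_m\nu^v_{t-1-m}$. By (13) and the bound $t\lambda^t\le CL$,
$$\Big\|\sum_{j=0}^{t-1}g_{t-1-j}n^v_j-Y_t\Big\|_2^2\le CH^2\big(t\lambda^{2t}+\eta L+L\lambda^{2t}\big)\le CHL .$$
Hence, in all cases,
$$W_t=\theta Y_t+O_2\big(L+|\rho|HD_\beta\sqrt L\big)\qquad(t\ge k_0).\tag{16}$$

**Step 6: Computing the second moment.** Write $\mathcal E^2=\mathcal E_1^2+\mathcal E_2^2$ for the two terms of (3). By (15) and (16),
$$\eta_2(\hat\Lambda-\bar\Lambda)=X_1+X_2+X_3+O_2\big(\alpha(1+\mathcal E_1)\big),$$
where
$$X_1=2\rho H\langle\nu^u-\nu^v\rangle,\qquad X_2=\theta Y_k/N,\qquad X_3=-\theta Y_{k+N}/N .$$
Orthogonality of martingale differences gives $\mathbb EX_1^2=\mathcal E_1^2$ and $\mathbb EX_1X_2=0$. Next,
$$\sum_mg_m^2=\frac{\beta^2\kappa_v^2(1+\lambda_u\lambda_v)}{(1-\lambda_u^2)(1-\lambda_v^2)(1-\lambda_u\lambda_v)}=\frac{\kappa_vH^3}{4\beta\kappa_u(\kappa_v+2\kappa_u)}\big(1+O(\eta)\big).$$
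Therefore
$$\mathbb EX_2^2+\mathbb EX_3^2=\frac{2\theta^2\sigma_\beta^2}{N^2}\sum_mg_m^2=\mathcal E_2^2\,(1+O(\eta)).$$
Note that $\mathcal E_2$ is within constant factors of $|\theta|\sigma_\beta H\sqrt L/N$. The remaining cross terms satisfy
$$|\mathbb EX_1X_3|\le\frac{2|\rho\theta|HD_\beta\sigma_\beta}{N^2}\sum_mg_m\le C\alpha\,\mathcal E_1\mathcal E_2,$$
$$|\mathbb EX_2X_3|=\frac{\theta^2\sigma_\beta^2}{N^2}\sum_mg_mg_{m+N}\le C\lambda^N\mathcal E_2^2\le C\alpha\,\mathcal E_2^2 .$$
It follows that
$$\big|\|X_1+X_2+X_3\|_2-\mathcal E\big|\le C(\alpha\mathcal E+\eta\mathcal E_2).$$
Finally, $\eta\mathcal E_2\le C\sqrt L/N\le C\alpha$, and the theorem follows. ∎

## D Proof of Lemma 4.1

Subtracting $z^i_*$ in (2) and unrolling gives
$$z^i_t-z^i_*=\beta\sum_{j<t}G^i_{t-1}\cdots G^i_{j+1}\,\nu^i_{*,j}\psi_{i,j}.\tag{17}$$
The vector $\nu^i_{*,j}\psi_{i,j}$ has mean zero and is independent of all other samples. So the summands are centered and orthogonal. Lemma B.1 then yields $\|z^i_t-z^i_*\|_2\le C\sqrt\beta$.

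Since $z^i_t$ is independent of $Z_t$, we have $\mathbb E[\nu^i_t\mid Z_t]=\nu^i_{*,t}$. Jensen's inequality and the triangle inequality give
$$0<\|\nu^v_*\|_2\le\sigma_\beta\le C,\qquad D_0\le D_\beta\le D_0+C\sqrt\beta .$$

Define the random function $F_t=(z^u_t)^\top\psi_u-(z^v_t)^\top\psi_v$. Then $\nu^u_t-\nu^v_t=F_t(s'_t)-F_t(s_t)$, so $D_\beta^2=\mathbb E\|F_t\|_{\rm Dir}^2$. Also define
$$J_m(\cdot,s)=\psi_u(\cdot)^\top(I-\beta A_u)^m\psi_u(s)-\psi_v(\cdot)^\top(I-\beta A_v)^m\psi_v(s).$$
In particular, $J_0=K_u-K_v-(\kappa_u-\kappa_v)$.

**Constant difference.** Start both recursions (2) from zero at time $-t_0$. If $F_t$ is constant, then $\nu^u_t=\nu^v_t$, and
$$F_{t+1}=F_t+\beta\nu^v_tJ_0(\cdot,s_t)$$
is again constant. Letting $t_0\to\infty$ gives $D_\beta=0$, and hence $D_0=0$.

**Nonconstant difference.** If $D_0>0$, the lower bound is already proved. So assume $\nu^u_*=\nu^v_*$ almost surely. For $j=t-1-m$, equation (17) gives
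$$\mathbb E[F_t\mid Z_j]-\mathbb EF_t=\beta\,\nu^v_{*,j}\,J_m(\cdot,s_j).$$
These are the projections of $F_t-\mathbb EF_t$ onto mutually orthogonal subspaces. By Bessel's inequality,
$$D_\beta^2\ge\beta^2\sum_{m\ge0}\sum_s\chi(s)\,\mathbb E[(\nu^v_*)^2\mid s]\,\|J_m(\cdot,s)\|_{\rm Dir}^2 .$$
A symmetric matrix whose columns are all constant is itself constant. Hence $\|J_0(\cdot,s)\|_{\rm Dir}>0$ for some $s$.

Since $\|A_i\|\le2$, we have $\|(I-\beta A_i)^m-I\|\le e^{2\beta m}-1$. So, for a sufficiently small $c$ and all $0\le m\le c/\beta$,
$$\|J_m(\cdot,s)\|_{\rm Dir}\ge\tfrac12\|J_0(\cdot,s)\|_{\rm Dir}.$$
Summing over these $m$ and using Assumption 4 gives $D_\beta^2\ge c\beta$. ∎

## E Proofs of Theorem 4.2 and Corollary 4.3

We first show that the burn-in is necessary. Let $\mathsf a(\tau)=-e^{-\kappa_v\tau}$, and let $\mathsf b$ solve $\dot{\mathsf b}=2\kappa_u(\mathsf a-\mathsf b)$ with $\mathsf b(0)=-1$. Write $[f]_\tau=\tau^{-1}\int_\tau^{2\tau}f$, and put
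$$\Psi(\tau)=[\mathsf b-2\mathsf a]_\tau-[\mathsf a]_\tau^2 .$$

**Lemma E.1.** *Suppose Assumptions 1–3 hold, $\gamma\ge1/2$ and $\beta\le1/5$. For every $k\ge1$,*
$$\operatorname{err}(k,k)\ge\rho^2H\,|\Psi(k/L)|-C .$$
*Moreover, $|\Psi(\tau)|\ge e^{-C\tau}$ for large $\tau$. If $\kappa_u=\kappa_v$, then $\Psi(\tau)\sim e^{-2\kappa\tau}/(2\kappa\tau)$.*

*Proof.* Take expectations in (9) and use (12):
$$
\begin{aligned}
\eta\mathbb E\tilde a_{t+1}&=(1-\kappa_v/L)\,\eta\mathbb E\tilde a_t+O(\eta/L),\\
\eta^2\mathbb E\tilde b_{t+1}&=(1-2\kappa_u/L)\,\eta^2\mathbb E\tilde b_t+(2\kappa_u/L)\,\rho\,\eta\mathbb E\tilde a_t+O(\eta/L).
\end{aligned}
$$
The sequences $\rho\mathsf a(t/L)$ and $\rho^2\mathsf b(t/L)$ have the same initial values. By Taylor's theorem, they satisfy the same recursions with error $O(L^{-2})=O(\eta/L)$. Each recursion contracts by a factor $1-c/L$. Hence, uniformly in $t$,
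$$\eta\mathbb E\tilde a_t=\rho\mathsf a(t/L)+O(\eta),\qquad \eta^2\mathbb E\tilde b_t=\rho^2\mathsf b(t/L)+O(\eta).$$

By (8) and (11), the variance of $\langle v\rangle^\top\phi_v(s_*)$ is at most $CH$. Replacing the discrete averages of $\mathsf a$ and $\mathsf b$ by integrals costs $O(1/L)$. So for $N=k$ and $\tau=k/L$,
$$\eta^2\mathbb E\hat\Lambda=\rho^2\big(1+[\mathsf b]_\tau\big)-\rho^2\big(1+[\mathsf a]_\tau\big)^2+O(\eta)=\rho^2\Psi(\tau)+O(\eta).$$
Letting $k\to\infty$ and using Theorem 3.1 gives $\eta^2\bar\Lambda=O(\eta)$. The first claim now follows from $\operatorname{err}\ge\eta|\mathbb E\hat\Lambda-\bar\Lambda|$.

Next,
$$\tau^2\Psi(\tau)=\tau\int_\tau^{2\tau}(\mathsf b-2\mathsf a)-\kappa_v^{-2}\big(e^{-\kappa_v\tau}-e^{-2\kappa_v\tau}\big)^2 .$$
The first term is a finite combination of functions $\tau^je^{-c\tau}$ with $j\ge1$. The second is a nonzero combination of such functions with $j=0$. By linear independence their difference is nonzero, and its dominant term gives $|\Psi(\tau)|\ge e^{-C\tau}$ for large $\tau$.

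If $\kappa_u=\kappa_v$, then $\mathsf b-2\mathsf a=e^{-2\kappa\tau}$. This gives the stated asymptotics. ∎

**Proof of (4).** For $H$ large, $k_0\ge L$, and $\sqrt{L/k}\le C/\sqrt{\log H}$ whenever $k\ge k_0$. Theorem 3.2 therefore gives
$$\operatorname{err}(k,k)=(1+o(1))\,\mathcal E(k)+o(1)\tag{18}$$
as $\gamma\to1$, uniformly in $\beta$ and $k\ge k_0$. Put
$$B=|\kappa_u-\kappa_v|H^{3/2}/\sqrt\beta+D_\beta^2H^2 .$$
Since $c\le\sigma_\beta\le C$, there are constants $c_1,C_1$ such that $\mathcal E(k)\le\varepsilon/2$ for $k\ge C_1B$, and $\mathcal E(k)\ge2\varepsilon$ for $k\le c_1B$. The first fact gives $T\le C(k_0+B)$.

For the lower bound, take $k=\lceil cL\log H\rceil$ with $c$ small. Lemma E.1 shows that $\operatorname{err}(k,k)\to\infty$, so $T\ge cL\log H$. If $c_1B\ge k_0+1$, then (18) at $k=\lfloor c_1B\rfloor$ gives $T\ge c_1B$. Otherwise $B\le CL\log H$, and the previous bound suffices. This proves (4).

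**The three cases.** We first relate $\kappa_i$ to the kernel. For real weights $\varpi(s)$ summing to one,
$$\varpi^\top K_i\varpi=\kappa_i+\Big|\sum_s\varpi(s)\psi_i(s)\Big|^2 .$$
By Assumption 2, some weights satisfy $\sum_s\varpi(s)\phi_i(s)=\kappa_ie_i$. These weights sum to one and make the last term zero. Thus
$$\kappa_i=\min\Big\{\varpi^\top K_i\varpi:\ \sum_s\varpi(s)=1\Big\}.$$
In particular, if $K_u-K_v$ is constant, that constant equals $\kappa_u-\kappa_v$. Now fix $\beta$.

- If $K_u=K_v$, then $\mathcal E\equiv0$, and (18) gives $T\le2\lceil k_0\rceil$ for large $H$. For any fixed $0<c<1$, Lemma E.1 shows that the error diverges at $k=\lceil ck_0\rceil$. Hence $T\sim2k_0$.
- If $K_u-K_v$ is a nonzero constant, then $D_\beta=0$ and $\Gamma>0$. The decreasing function $\mathcal E(k)$ crosses $\varepsilon$ at $k=|\rho|\sigma_\beta\sqrt{\Gamma/\beta}\,H^{3/2}/\varepsilon$. This is much larger than $k_0$, so (18) gives the claim.
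- Otherwise $D_\beta>0$, by Lemma 4.1. For $k\ge cH^2$ the second term of (3) tends to zero. So $\mathcal E(k)$ crosses $\varepsilon$ at $k\sim4\rho^2D_\beta^2H^2/\varepsilon^2$, and (18) again gives the claim.

If $h$ lies in both spans, replacing $\bar\Lambda$ by $\Lambda(s_*)$ changes the error by $O(\eta)$, by Proposition 3.3. This affects neither (18) nor Lemma E.1. ∎

**Proof of Corollary 4.3.** We minimize (4) over $\beta$, using Lemma 4.1. If $D_0>0$, the last term has order $H^2$ for every $\beta$. If $K_u-K_v$ is constant, a constant step size is optimal in order.

In the remaining cases, $D_\beta^2$ has order $\beta$. If $\kappa_u=\kappa_v$, we minimize $H\log H/\beta+\beta H^2$. The optimum is at $\beta=\sqrt{\log H/H}$, with value of order $H^{3/2}\sqrt{\log H}$.

If $\kappa_u\ne\kappa_v$, the sum $H^{3/2}/\sqrt\beta+\beta H^2$ is at least $H^{5/3}$. This order is attained at $\beta=H^{-1/3}$, where the first term of (4) is smaller. ∎

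## F Proofs of the remaining claims

**Proof of Proposition 3.3.** We first record a fact about TD fixed points. Suppose $f$ lies in span $i$ and $\mathbb E[\phi_i(R+\tilde\gamma f'-f)]=0$, where $0\le\tilde\gamma<1$. Then
$$f=\frac{\mathbb ER}{1-\tilde\gamma}+O\Big(\max_s\big|\mathbb E[R\mid s]\big|\Big).\tag{19}$$
Indeed, testing the equation against the constant function gives $\mathbb Ef=\mathbb ER/(1-\tilde\gamma)$. Testing it against $f_\circ=f-\mathbb Ef$ gives
$$\mathbb E[f_\circ R]=(1-\tilde\gamma)\mathbb Ef_\circ^2+\tfrac{\tilde\gamma}2\|f_\circ\|_{\rm Dir}^2\ge c\,\mathbb Ef_\circ^2,$$
and (19) follows by Cauchy–Schwarz.

Let $\bar V=\bar v^\top\phi_v$, $\bar U=\bar u^\top\phi_u$ and $\nu=r-\rho+h'-h$. The function $\bar V-\rho H-h$ solves the equation above with $\tilde\gamma=\gamma$ and $R=\nu-\eta h'$. By (19),
$$\bar V=\rho H+h+O(\eta).$$
So $\bar\delta=r+\gamma\bar V'-\bar V$ equals $\nu+O(\eta)$. In particular, $\mathbb E[\bar\delta\mid s]=O(\eta)$.

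The function $U_0=\rho^2H^2+2\rho Hh$ lies in span $u$, and $U_0=\bar V^2+f_1$ with $f_1=O(1)$. The difference $\bar U-U_0$ solves the equation above with $\tilde\gamma=\gamma^2$ and
$$R=r^2+2\gamma r\bar V'+\gamma^2U_0'-U_0=\bar\delta^2+2\bar V\bar\delta+\gamma^2f_1'-f_1 .$$
Here $\mathbb E[R\mid s]=O(1)$. Since $\mathbb E[\bar V\bar\delta]=0$, we also have $\mathbb ER=\sigma^2+O(\eta)$. By (19),
$$\bar U-\bar V^2=\sigma^2/\eta_2+O(1).$$
Applying this to tabular features gives the same expansion for $\Lambda$. ∎

**Proof of Proposition 4.4.** The regularized fixed point satisfies $\mathbb E[\delta^v\phi_v]=\zeta v$ and $\mathbb E[\delta^u\phi_u]=\zeta u$. Taking inner products with $v$ and $u$ gives $|v|\le CH$ and $|u|\le CH^2$.

Write $v=ae_v+x$ and $u=be_u+y$, as in Appendix C. Projecting the equations onto $e_i^\perp$ and using (7) gives $|x|\le C$ and $|y|\le CH$. Put $\bar\zeta=\zeta H\le1$. Inner products with $e_v$ and $e_u$ give
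$$\rho-\eta a=\frac{\bar\zeta}{\kappa_v}\eta a+O(\eta),\qquad 2\rho\,\eta a-2\eta^2b=\frac{\bar\zeta}{\kappa_u}\eta^2b+O(\eta).$$
Therefore
$$\eta^2\bar\Lambda_\zeta=\eta^2(b-a^2)+O(\eta)=\frac{\rho^2\bar\zeta\,(2/\kappa_v-1/\kappa_u)}{(1+\bar\zeta/\kappa_v)^2(2+\bar\zeta/\kappa_u)}+O(\eta).$$
Subtract the case $\zeta=0$ and multiply by $\eta_2H^2\ge H$. ∎

**The example in Remark 3.** There are two states. At each step the policy stays, with reward $1$, or switches, with reward $0$, each with probability $1/2$. The rewards are i.i.d., so $\Lambda=1/(4\eta_2)$. Run tabular TD along one trajectory, with step sizes $\beta_v,\beta_u\in(0,1)$.

The entries of $v_t$ stay in $[0,H]$, and those of $u_t$ stay in $[0,H^2]$. Two runs on the same trajectory contract toward each other whenever both states have been updated, first in $v$ and then in $u$. So the iterates merge with a stationary ergodic sequence.

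Let $m_i$ and $o_i$ be the stationary means of the entries at the current state and at the other state. By symmetry, the average of either entry over the second half of the run converges almost surely to $(m_i+o_i)/2$. The action is independent of the past, so stationarity gives
$$
\begin{aligned}
m_v-o_v&=\beta_v(1-\eta m_v), &(1-\beta_v\gamma)\,o_v&=(1-\beta_v)\,m_v,\\
m_u-o_u&=\beta_u(1+2\gamma m_v-\eta_2m_u), &(1-\beta_u\gamma^2)\,o_u&=(1-\beta_u)\,m_u .
\end{aligned}
$$
Solving these equations,
$$\eta m_v=\frac{1-\beta_v\gamma}{2-\beta_v\gamma},\qquad \eta_2m_u=(1+2\gamma m_v)\frac{1-\beta_u\gamma^2}{2-\beta_u\gamma^2}.$$
Also $o_i/m_i\to1$ as $\gamma\to1$. Put $\rho_i=(1-\beta_i)/(2-\beta_i)$. The limiting variance estimate $\hat\Lambda_\infty$ then satisfies
$$\eta^2\hat\Lambda_\infty\longrightarrow\rho_v(\rho_u-\rho_v)\qquad(\gamma\to1).$$
This limit is nonzero whenever $\beta_u\ne\beta_v$, and it is negative when $\beta_u>\beta_v$. ∎
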